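\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\inff}{\underline{\alpha}}
\newcommand{\id}{{\rm id}}
\newcommand{\diam}{{\rm diam}\,}
\newcommand{\ball}[2]{{\rm B}(#1,#2)}
\newcommand{\dist}[2]{{\rm dist}(#1,#2)}
\newcommand{\Argmin}[1]{{\rm Argmin}(#1)}
\newcommand{\Dem}{{\mathcal D}^{\vartriangle}}

\begin{document}

\title[Weak sharp minimality and normal forms]{A dual condition for global weak sharp minimality forces a topological normal form}
\author{Claude}
\date{Autonomous unpublished manuscript}


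\begin{abstract}
A quasidifferentiable function whose Demyanov difference stays away from zero outside the solution set is known to have global weak sharp minimizers. This condition is pointwise and involves no continuity of the derivative. It is shown here that, for Hadamard quasidifferentiable functions on $\R^n$, it also yields a normal form. Off its solution set, $f-\inf f$ is the projection of a product $M\times(0,+\infty)$, with $M$ a topological manifold. If the solution set is bounded, it is the Euclidean norm in suitable continuous coordinates. The result comes from an implicit function theorem for vector maps. In particular, an everywhere differentiable map with uniformly surjective derivative is a topological submersion, and it is a trivial bundle if it is defined on the whole space.
\end{abstract}

\maketitle

\section{Introduction and motivations}

Let $f:\R^n\to\R$ be bounded from below and consider the problem
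$$
  \min_{x\in\R^n}f(x). \leqno(\mathcal P)
$$
Write $\inff$ for its optimal value and $\Argmin f$ for its solution set. One says that $f$ has {\em global weak sharp minimizers} if $\Argmin f\ne\varnothing$ and, for some $\sigma>0$,
$$
  \sigma\,\dist{x}{\Argmin f}\le f(x)-\inff,\quad\forall x\in\R^n .
$$
This property is a standard hypothesis in the analysis of algorithms (see \cite{BF}). A convex function has it when its subgradients at nonoptimal points stay away from zero. Uderzo \cite[Theorem 4.1]{Ude} carried this criterion over to quasidifferentiable functions, in the form
\begin{equation}\label{cond}
  \dist{0}{\Dem f(x)}\ge\tau>0,\quad\forall x\notin\Argmin f .
\end{equation}
Here $\Dem f(x)$ is the Demyanov difference of the quasidifferential, recalled in Section \ref{S3}.

The question addressed here is how far from convexity condition \eqref{cond} really leads. Weak sharpness alone says almost nothing about the shape of a function, since the distance from any nonempty closed set has it. On the other hand, a convex function with a unique minimizer becomes a norm after a continuous change of variables and the subtraction of a constant. The following notions are needed to compare the two situations.

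Throughout, $|\cdot|$ is the Euclidean norm and $\ball xr$ is a closed ball. Manifolds are topological, separable, metrizable and without boundary.

\begin{definition}
Let $E$ be a metric space and let $\Lambda\subseteq\R^l$ be open. A continuous map $p:E\to\Lambda$ is a {\em topological submersion}, with $d$-dimensional fibres, if every point of $E$ has an open neighbourhood homeomorphic to $\R^d\times\Lambda'$, with $\Lambda'\subseteq\Lambda$ open, in such a way that $p$ becomes the second projection. It is a {\em bundle} if every $\mu\in\Lambda$ has a neighbourhood $\Lambda'$ such that $p^{-1}(\Lambda')$ is homeomorphic in this way to $p^{-1}(\mu)\times\Lambda'$.
\end{definition}

A bundle over a convex set $\Lambda$ is trivial, i.e. one can take $\Lambda'=\Lambda$. The next examples show why no such structure follows from \eqref{cond} by the usual arguments.

\begin{example}\label{ex:twist}
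In polar coordinates on the unit disc, consider a twist $(r,\phi)\mapsto(r,\phi+\omega(r))$, where $\omega$ is smooth, equals $2\pi$ near $0$ and vanishes near $1$. Let $\Phi:\R^2\to\R^2$ be a rescaled copy of it on each disc $\ball{(2^{-j},0)}{8^{-j}}$, $j\ge1$, and the identity elsewhere. Then $\Phi$ is everywhere differentiable, and $D\Phi$ and its inverse are bounded. So the second component $f$ of $\Phi$ is Lipschitz, and $\Dem f=\{\nabla f\}$ stays away from zero. Yet every line through the centre of one of the discs meets $f^{-1}(0)$ more than once in that disc. Thus $f^{-1}(0)$ is not a graph near the origin, in any direction, and Clarke's implicit function theorem \cite{Cla} does not apply.
\end{example}

\begin{example}
On $\R^2$ let $f(x)=\min\{|x-e|,|x+e|\}$, with $|e|=1$. This function is quasidifferentiable. It satisfies, with $\tau=1$, the other two sufficient conditions of \cite{Ude}, which use the strong slope and lower exhausters. Its level set $f^{-1}(1)$ is a figure eight.
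\end{example}

\begin{example}\label{ex:buc}
Buczolich \cite{Buc} constructed a differentiable function on $\R^2$, with nowhere vanishing gradient, that has a branching level set. Elekes \cite{Ele} described the local shapes that such planar level sets can take. So the uniform bound in \eqref{cond} cannot be weakened to $0\notin\Dem f(x)$.
\end{example}

The main result on problem $(\mathcal P)$ is Theorem \ref{thm:main}. For a Hadamard quasidifferentiable function satisfying \eqref{cond}, it states that all nonoptimal level sets are copies of one manifold, and that they fit together as a product. If $\Argmin f$ is bounded, then off this set $f=\inff+|h|$, with $h$ a homeomorphism onto $\R^n\setminus\{0\}$. This is derived from an implicit function theorem and a fibration theorem for vector maps (Theorems \ref{thm:sub} and \ref{thm:bundle}), which appear to be new even for differentiable maps.

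The closest earlier results are the following. For differentiable maps $\R^n\to\R^n$, local inversion needs no continuity of the derivative (see \cite{SR}). For fibres of positive dimension, the implicit function theorems in \cite{BGS,Oli} rely on a fixed splitting of the variables, which Example \ref{ex:twist} rules out. The fibration theorem of Rabier \cite{Rab} concerns continuously differentiable maps. The recent normal form of Boumal, Criscitiello and Rebjock \cite{BCR} concerns smooth Polyak--\L ojasiewicz functions. Both integrate vector fields, which are not available under \eqref{cond}.

The paper is organized as follows. Section \ref{S2} provides an auxiliary retraction onto the zero set of a function. Section \ref{S3} introduces the nondegeneracy condition for vector maps, states the theorems of geometric topology that will be used, and proves a gluing lemma. Section \ref{S4} contains the main results.

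\section{Weak sharp minimality along continuous families}\label{S2}

\begin{definition}
A function $f$ defined near $x\in\R^n$ {\em descends at rate $\tau>0$ at $x$} if there is $v$, with $|v|\le1$, such that
\begin{equation}\label{desc}
  f(z+tv)\le f(z)-\tau t+o(|z-x|+t)\quad\text{as } z\to x,\ t\to0^+ .
\end{equation}
\end{definition}

Inequality \eqref{desc} gives no decrease when $t$ is much smaller than $|z-x|$. For this reason the directions $v$ cannot be patched by a partition of unity. Instead, an induction on the dimension will be combined with a nested ball argument, as in Goursat's proof of Cauchy's theorem.

Let $f$ be continuous on an open set $O\subseteq\R^n$. A {\em family} is a continuous map $\varphi:P\to O$ on a compact polyhedron. A {\em $(\sigma,\epsilon)$-descent of length $T$} of $\varphi$ is a continuous map $H:P\times[0,T]\to O$ such that, for all $(p,t)$,
$$
  |H(p,t)-\varphi(p)|\le t,\qquad f(H(p,t))\le f(\varphi(p))-\sigma t+\epsilon .
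$$
For $\epsilon=0$ these are the inequalities that define the weak slope in \cite{DM}.

\begin{lemma}\label{lem:desc}
Suppose that $f$ descends at rate $\tau$ at each point of $O$. Let $0<\sigma<\tau$ and $\epsilon>0$. Then every family $\varphi:P\to O$ has a $(\sigma,\epsilon)$-descent of any length $T<\dist{\varphi(P)}{\R^n\setminus O}$.
\end{lemma}

\begin{proof}
Assume the statement, for all $\sigma$ and $\epsilon$, when $\dim P<k$. For $k=0$ nothing is assumed. Fix $\sigma<\sigma_1<\tau$. From now on all families have dimension at most $k$. A {\em $\sigma'$-jump of length $t$} of a family $\psi$ is a family $\psi'$ with $|\psi'-\psi|\le t$ and $f\circ\psi'\le f\circ\psi-\sigma't$.

\smallskip
{\em Step 1. Suppose that every $\psi$ with $|\psi-\varphi|\le T$ has arbitrarily short $\sigma'$-jumps, for each $\sigma'<\sigma$. Then the conclusion holds for $\varphi$ and $T$.}

Choose $\sigma'\in(0,\sigma)$ with $(\sigma-\sigma')T\le\epsilon/2$. Consider the $1$-Lipschitz curves $\gamma:[0,a]\to C(P,\R^n)$, with $a\le T$ and $\gamma(0)=\varphi$, such that
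$$
  f\circ\gamma(t)\le f\circ\varphi-\sigma't+\epsilon/2\quad(t\le a),\qquad f\circ\gamma(a)\le f\circ\varphi-\sigma'a .
$$
Order them by extension. Chains have upper bounds, by completeness, so there is a maximal curve. If it had $a<T$, it could be prolonged linearly to a short $\sigma'$-jump of $\gamma(a)$, because $f$ is uniformly continuous near $\gamma(a)(P)$. Hence $a=T$, and $\gamma$ gives the descent.

\smallskip
Call a pair $(y,t)$ {\em admissible} if $t>0$ and $\ball y{6t}\subseteq O$. Call an admissible pair {\em good} if every family in $\ball y{2t}$ has, for every $\epsilon>0$, a $(\sigma_1,(\sigma_1-\sigma)t+\epsilon)$-descent of length $t$. Note that a $(\sigma,\epsilon)$-descent of length $t$ is of this kind.

\smallskip
{\em Step 2. If $(y,t)$ is good for all $y\in\psi(P)$, then $\psi$ has a $\sigma'$-jump of length at most $2t$, for each $\sigma'<\sigma$.}

Let $0<\epsilon\le t$. Triangulate $P$ so that $\psi$ and $f\circ\psi$ oscillate by at most $\epsilon$ on each simplex. By induction, the restriction of $\psi$ to the $(k-1)$-skeleton has a $(\sigma_1,\epsilon)$-descent $H$ of length $t$. For a $k$-simplex $\Delta$, the maps $\psi$ and $H$ define a family on the $k$-cell
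$$
  \hat\Delta=(\Delta\times\{0\})\cup(\partial\Delta\times[0,t]).
$$
This family lies in $\ball y{2t}$ for any $y\in\psi(\Delta)$. So it has a $(\sigma_1,(\sigma_1-\sigma)t+\epsilon)$-descent $H_\Delta$ of length $t$. Take a continuous map $p\mapsto(q(p),s(p))$ from $\Delta$ to $\hat\Delta$ that sends each $p\in\partial\Delta$ to $(p,t)$. Put
$$
  \psi'(p)=H_\Delta\big((q(p),s(p)),\,t-s(p)\big)\quad(p\in\Delta),
$$
and $\psi'=H(\cdot,t)$ on the skeleton. These definitions agree, and $|\psi'-\psi|\le t+\epsilon$. Writing $q=q(p)$ and $s=s(p)$, one has
$$
  f(\psi'(p))\le f(\psi(q))-\sigma_1s-\sigma_1(t-s)+(\sigma_1-\sigma)t+2\epsilon\le f(\psi(p))-\sigma t+3\epsilon .
$$
For small $\epsilon$, this makes $\psi'$ a $\sigma'$-jump of length $t+\epsilon$.

\smallskip
{\em Step 3. All admissible pairs are good.}

Let $(y,t)$ be admissible. If $|y'-y|\le3t$ and $t'\le t/2$, then $\ball{y'}{6t'}\subseteq\ball y{6t}$. If all such pairs $(y',t')$ are good, then so is $(y,t)$, by Steps 2 and 1. Hence a pair that is not good produces a sequence of such pairs $(y_j,t_j)$, with $t_j\to0$ and with the balls $\ball{y_j}{6t_j}$ nested. Let $x\in O$ be the common point of these balls, and let $v$ be as in \eqref{desc}. Since $\ball{y_j}{2t_j}\subseteq\ball x{8t_j}$, for large $j$ one has
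$$
  f(z+sv)\le f(z)-\sigma_1s+(\sigma_1-\sigma)t_j,\quad\forall z\in\ball{y_j}{2t_j},\ \forall s\in[0,t_j].
$$
Translation along $v$ now shows that $(y_j,t_j)$ is good, a contradiction.

Steps 3, 2 and 1, in this order, complete the induction.
\end{proof}

The next proof applies Ekeland's principle in a space of continuous maps, a device known from the proof of the mountain pass theorem in \cite{AE}.

\begin{proposition}\label{pro:retr}
Let $U\subseteq\R^n$ be open and let $f:U\to[0,+\infty)$ be continuous. Suppose that $f$ descends at rate $\tau$ at each point of $O=\{f>0\}$. Let $P\subseteq U$ be a compact polyhedron with $\ball z{2f(z)/\tau}\subseteq U$ for all $z\in P$. Then there is a continuous map $r:P\to f^{-1}(0)$ with $|r(z)-z|\le2f(z)/\tau$.
\end{proposition}

\begin{proof}
Put $\sigma=\tau/2$ and $\sigma_1=3\tau/4$. We first show that every family $\varphi:P'\to O$ has a $(\sigma,0)$-descent of some positive length.

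Take $t_0>0$ with $4t_0<\dist{\varphi(P')}{\R^n\setminus O}$. Set $t_j=2^{-j}t_0$ and $\epsilon_j=(\sigma_1-\sigma)t_j/4$. Let $H_0$ be a $(\sigma_1,\epsilon_0)$-descent of $\varphi$ of length $t_0$. Given $H_j$, regard it as a family on $P'\times[0,t_j]$. Let $H_j'$ be a $(\sigma_1,\epsilon_{j+1})$-descent of it of length $t_{j+1}$, and put $H_{j+1}(p,s)=H'_j((p,0),s)$. Define $H(p,0)=\varphi(p)$ and
$$
  H(p,t)=H'_j\big((p,2t-t_j),\,t_j-t\big),\quad t_{j+1}\le t\le t_j .
$$
The pieces agree at the times $t_j$, and $|H(p,t)-\varphi(p)|\le t$. So $H$ is continuous. It is a $(\sigma,0)$-descent because $\epsilon_j+\epsilon_{j+1}\le(\sigma_1-\sigma)t$ on $[t_{j+1},t_j]$.

Now let $\mathcal K$ be the set of continuous maps $\psi:P\to U$ such that
$$
  f(\psi(z))+\sigma|\psi(z)-z|\le f(z),\quad\forall z\in P .
$$
It contains the inclusion, and it is complete in the uniform metric. Let $J(\psi)=\max f\circ\psi$. By Ekeland's principle there is $r\in\mathcal K$ with $J(r)\le J(\psi)+\frac\sigma2\|\psi-r\|_\infty$ for all $\psi\in\mathcal K$.

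Suppose that $c=J(r)>0$. Choose a compact polyhedron $P'$ between $\{f\circ r\ge c/2\}$ and $\{f\circ r>0\}$, and a $(\sigma,0)$-descent $H$ of $r|_{P'}$. Let $\chi:P\to[0,1]$ be continuous, equal to $1$ where $f\circ r\ge3c/4$ and to $0$ where $f\circ r\le c/2$. Put $\psi(z)=H(z,t\chi(z))$ on $P'$ and $\psi=r$ elsewhere. For small $t>0$ one has $\psi\in\mathcal K$, $\|\psi-r\|_\infty\le t$ and $J(\psi)\le c-\sigma t$. This contradicts the choice of $r$. Hence $J(r)=0$.
\end{proof}

\section{Selected elements of Nonsmooth Analysis and Geometric Topology}\label{S3}

\subsection{Demyanov difference and nondegenerate maps}

A function $f$ is {\em quasidifferentiable} (q.d.) at $x\in\R^n$ if its directional derivative $f'(x;\cdot)$ exists and is a difference of two finite sublinear functions (see \cite{DR}). The Demyanov difference of their subdifferentials, as defined in \cite{Ude}, is
$$
  \Dem f(x)=\partial^\circ[f'(x;\cdot)](0),
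$$
where $\partial^\circ$ is the Clarke subdifferential. The function is {\em Hadamard q.d.} at $x$ if, moreover, $f(x+\xi)=f(x)+f'(x;\xi)+o(|\xi|)$. This holds for every locally Lipschitz q.d. function and for every differentiable function. Differentiability is always meant in the sense of Fr\'echet.

The next definition extends \eqref{cond} to vector maps.

\begin{definition}
Let $U\subseteq\R^n$ be open and $\kappa>0$. A map $F:U\to\R^m$ is {\em $\kappa$-nondegenerate} at $x\in U$ if there are $L>0$, $\theta\in[0,1)$ and a linear map $\Gamma:\R^m\to\R^n$, with $\|\Gamma\|\le\kappa(1-\theta)$, such that
\begin{align}
  |F(z')-F(z)|&\le L|z'-z|+o(|z-x|+|z'-x|),\label{N1}\\
  |F(z+\Gamma u)-F(z)-u|&\le\theta|u|+o(|z-x|+|u|)\label{N2}
\end{align}
as $z,z'\to x$ and $u\to0$. It is {\em $\kappa$-nondegenerate on $U$} if this holds at every point of $U$.
\end{definition}

Only $\kappa$ is uniform. The data $L,\theta,\Gamma$ and the remainders may depend on $x$ in any way. By \eqref{N1}, $F$ is continuous at $x$. By \eqref{N2} with $z=x$, the map $\Gamma$ is injective, so $m\le n$.

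\begin{lemma}\label{lem:nd}
{\rm(1)} If $f$ is Hadamard q.d. at $x$ and $\dist0{\Dem f(x)}\ge\tau>0$, then $f$ is $\tau^{-1}$-nondegenerate at $x$.

{\rm(2)} If $F$ is differentiable at $x$ and $|DF(x)^\top e|\ge\tau>0$ for all unit vectors $e$, then $F$ is $\tau^{-1}$-nondegenerate at $x$.

{\rm(3)} If $F$ is $\kappa$-nondegenerate at $x$ and $g$ is $\lambda$-Lipschitz, with $\lambda\kappa<1$, then $F+g$ is $\kappa/(1-\lambda\kappa)$-nondegenerate at $x$.

{\rm(4)} Let $F$ be continuous on $U$ and $\kappa$-nondegenerate wherever $F\ne0$. Let $P\subseteq U$ be a compact polyhedron with $\ball z{2\kappa|F(z)|}\subseteq U$ for all $z\in P$. Then there is a continuous map $r:P\to F^{-1}(0)$ with $|r(z)-z|\le2\kappa|F(z)|$.
\end{lemma}

\begin{proof}
(1) Let $h=f'(x;\cdot)$ and let $L$ be its Lipschitz constant. Then \eqref{N1} holds. Choose a unit vector $e$ with $\langle x^*,e\rangle\ge\tau$ for all $x^*\in\Dem f(x)$. The Clarke derivative then satisfies $h^\circ(0;-e)\le-\tau$. By positive homogeneity, $h(w)-h(w+te)\le t\,h^\circ(0;-e)$ for all $w$ and all $t\ge0$. Hence
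$$
  \tau t\le h(w+te)-h(w)\le Lt .
$$
It suffices to take $\Gamma u=ue/L$ and $\theta=1-\tau/L$.

(2) Take $\theta=0$, and let $\Gamma$ be the pseudoinverse of $DF(x)$.

(3) Keep $\Gamma$, and replace $L$ by $L+\lambda$ and $\theta$ by $\theta+\lambda\|\Gamma\|$.

(4) Let $F(x)\ne0$ and $e=-F(x)/|F(x)|$. As $z\to x$ and $s\to0^+$, one has $|F(z)+se|\le|F(z)|-s+o(s)$. So \eqref{N2} gives
$$
  |F(z+s\Gamma e)|\le|F(z)|-(1-\theta)s+o(|z-x|+s).
$$
Thus $|F|$ descends at rate $1/\kappa$ at $x$, with $v=\Gamma e/(\kappa(1-\theta))$. Apply Proposition \ref{pro:retr}.
\end{proof}

\subsection{Approximation by homeomorphisms}

Four known theorems will be used. For a closed cube $Q\subseteq\R^d$, let $\ell(Q)$ be its side, and let $\lambda Q$ be the concentric {\em open} cube of side $\lambda\ell(Q)$.

A proper map $\pi$ from a space $N$ to an open subset of $\R^d$ is a {\em $\delta$-equivalence over} a subset $C$ if there is a continuous map $s:C\to N$ with two properties. First, $|\pi s-\id|<\delta$. Second, the inclusion $\pi^{-1}(C)\to N$ is homotopic to $s\pi$ by a homotopy whose tracks have $\pi$-images of diameter less than $\delta$. Similarly, a map $N'\to N$ between compact metric spaces is a {\em $\delta$-equivalence} if it has a homotopy inverse such that the tracks of both homotopies, measured in $N$, have diameter less than $\delta$.

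\begin{theorem}[$\alpha$-approximation]\label{thm:alpha}
{\rm(a)} For $d\ge1$ and $\eta>0$ there is $\delta>0$ with the following property. Let $Q\subseteq\R^d$ be a cube, $N$ a $d$-manifold, and $\pi:N\to5Q$ a proper map that is a $\delta\ell(Q)$-equivalence over $\overline{4Q}$. Then there is an open embedding $g:3Q\to N$ such that
\begin{equation}\label{chart}
  |\pi g-\id|\le\eta\,\ell(Q),\qquad g(3Q)\supseteq\pi^{-1}\big(\tfrac52Q\big).
\end{equation}

{\rm(b)} For a compact metric $d$-manifold $N$ and $\eta>0$ there is $\delta>0$ such that every $\delta$-equivalence from a compact $d$-manifold to $N$ is $\eta$-close to a homeomorphism.
\end{theorem}

The theorem is due to Chapman and Ferry \cite{CF} for $d\ge5$. It was extended to $d=4$ by Ferry and Weinberger \cite{FW}, on the basis of \cite{Fre,Qui}, and to $d=2,3$ by Jakobsche \cite{J2,J3}. The case $d=3$ uses the Poincar\'e conjecture (see \cite{MT}), and the cases $d\le1$ are elementary. The theorem is usually quoted in a global form such as (b); see \cite[Theorem 4.7]{LN}. Part (a) is its local form, in which $\pi$ is approximated by a homeomorphism over a smaller set, written here for the inverse of that homeomorphism. Both forms are taken as known. A map $g$ as in \eqref{chart} will be called an {\em $\eta$-chart} over $Q$.

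\begin{theorem}[Edwards--Kirby {\cite[Section 5]{EK}}]\label{thm:EK}
Let $C\subseteq V\subseteq\R^d$, with $C$ compact and $V$ open, and let $\eta>0$. There is $\delta>0$ such that every embedding $e:V\to\R^d$ with $|e-\id|\le\delta$ agrees on $C$ with a homeomorphism $\bar e$ of $\R^d$ satisfying $|\bar e-\id|\le\eta$.
\end{theorem}

\begin{theorem}[Dyer--Hamstrom \cite{DH}, combined with \cite{EK}]\label{thm:DH}
Let $p$ be a continuous map from a compact metric space onto a closed ball $D\subseteq\R^l$, whose fibres are compact manifolds. Suppose that, for every $\mu\in D$ and $\eta>0$, and for all $\nu$ near $\mu$, there is a homeomorphism $p^{-1}(\nu)\to p^{-1}(\mu)$ that moves points by less than $\eta$. Then $p$ is a bundle over the interior of $D$.
\end{theorem}

Let $p:E\to\Lambda$ be a topological submersion. A {\em product chart about} a set $C\subseteq p^{-1}(\mu_0)$ is an open embedding $\Theta:V\times\Lambda'\to E$ with $p(\Theta(v,\mu))=\mu$ and $\Theta(v,\mu_0)=v$. Here $V$ is an open neighbourhood of $C$ in the fibre and $\Lambda'$ is an open neighbourhood of $\mu_0$.

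\begin{theorem}[Siebenmann's union lemma {\cite[Section 6]{Sie}}]\label{thm:Sie}
Let $C_0\subseteq C$ be compact subsets of a fibre $p^{-1}(\mu_0)$ of a topological submersion. There is a product chart about $C$. It can be chosen to agree near $C_0\times\{\mu_0\}$ with any given product chart about $C_0$.
\end{theorem}

\subsection{Gluing charts over Whitney cubes}

Let $A\subseteq\R^d$ be closed and nonempty, and put $\rho=\dist\cdot A$. The {\em Whitney cubes} are the maximal closed dyadic cubes $Q$ with $\dist QA\ge10\,\diam Q$. They cover $\R^d\setminus A$, and
\begin{equation}\label{whit}
  8\,\diam Q\le\rho\le24\,\diam Q\quad\text{on }5Q .
\end{equation}
The next lemma uses Theorem \ref{thm:EK} in the manner of Cheeger and Kister \cite{CK}. It is essential that its constant does not depend on $A$.

\begin{lemma}\label{lem:glue}
For each $d\ge1$ there is $\eta_d>0$ with the following property. Let $\mathcal W$ be a set of Whitney cubes, $N$ a $d$-manifold and $\pi:N\to\R^d$ a continuous map. Suppose that there is an $\eta_d$-chart $g_Q$ over each $Q\in\mathcal W$. Then there are an open set $O$, with $\bigcup\mathcal W\subseteq O\subseteq\R^d\setminus A$, and an open embedding $G:O\to N$ such that
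$$
  |\pi G-\id|\le\rho/2,\qquad G(O)\supseteq\pi^{-1}\Big(\bigcup\mathcal W\Big).
$$
\end{lemma}

\begin{proof}
By \eqref{whit}, if $5Q$ meets $5Q'$, then the sides of $Q$ and $Q'$ have ratio at most $3$. So, up to translation and scaling, the cubes $Q'$ related in this way to a given $Q$ form one of finitely many configurations. In particular, $\mathcal W$ can be coloured with $\nu=\nu(d)$ colours so that cubes of one colour have disjoint sets $5Q$. Fix $2=\lambda_0>\dots>\lambda_\nu>1$. Let $O_i(\lambda)$ be the union of the sets $\lambda Q$ over the cubes $Q\in\mathcal W$ of colour at most $i$.

Suppose that the $g_Q$ are $\eta$-charts. Below, $o(1)$ denotes a bound that depends only on $d$ and $\eta$ and tends to $0$ with $\eta$. For small $\eta$, we construct open embeddings $G_i:O_i(\lambda_i)\to N$ with $|\pi G_i-\id|\le o(1)\rho$, starting from the empty map $G_0$.

Given $G_i$, put $\lambda=(\lambda_i+\lambda_{i+1})/2$. For $Q$ of colour $i+1$, let
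$$
  V_Q=O_i(\lambda_i)\cap\lambda_iQ,\qquad C_Q=\overline{O_i(\lambda)\cap\lambda Q}\subseteq V_Q .
$$
Since $\pi G_i(V_Q)\subseteq\frac52Q$, the embedding $e_Q=g_Q^{-1}G_i$ is defined on $V_Q$, and $|e_Q-\id|\le o(1)\ell(Q)$. Up to translation and scaling there are finitely many triples $(Q,V_Q,C_Q)$. Hence Theorem \ref{thm:EK} gives a homeomorphism $\bar e_Q$ that equals $e_Q$ on $C_Q$ and satisfies $|\bar e_Q-\id|\le o(1)\ell(Q)$.

Define $G'=G_i$ on $O_i(\lambda)$, and $G'=g_Q\bar e_Q$ on $\lambda Q$ for each $Q$ of colour $i+1$. These definitions agree on the overlaps. The map $G'$ is an open embedding on each $\lambda Q$ of colour at most $i+1$, and $|\pi G'-\id|\le o(1)\rho$. If $G'(w)=G'(w')$ and $w\in\lambda_{i+1}Q$, this estimate gives $|w-w'|\le o(1)\ell(Q)$. Then $w'\in\lambda Q$, so $w=w'$. Thus $G'$ restricts to the required embedding $G_{i+1}$.

Put $G=G_\nu$ and $O=O_\nu(\lambda_\nu)$. Let $p\in N$ with $\pi p\in Q\in\mathcal W$. Then $p=g_Q(w)$ for some $w$ within $\eta\ell(Q)$ of $Q$. The map $g_Q^{-1}G$ is within $o(1)\ell(Q)$ of the identity on $\lambda_\nu Q$. By Brouwer's theorem it takes the value $w$, so $p\in G(O)$.
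\end{proof}

\section{Normal forms in Euclidean spaces}\label{S4}

\subsection{An implicit function theorem for nondegenerate maps}

The central step is to show that zero sets are manifolds. Baire's theorem gives a portion of the singular set on which the first order estimates are uniform. Away from the singular set, the zero set is a manifold by definition, so Theorem \ref{thm:alpha} applies there at every Whitney scale. The resulting parametrization then extends across the singular set.

\begin{theorem}\label{thm:mfd}
Let $F:U\to\R^m$ be $\kappa$-nondegenerate on an open set $U\subseteq\R^n$. Then $M=F^{-1}(0)$ is a manifold of dimension $d=n-m$, or is empty.
\end{theorem}

\begin{proof}
Let $\Sigma$ be the set of points of $M$ that have no open neighbourhood in $M$ homeomorphic to $\R^d$. It is closed in $U$. Suppose that $\Sigma\ne\varnothing$.

\smallskip
{\em Step 1: uniform estimates on a portion of $\Sigma$.}
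Consider the countably many triples $q=(L,\theta,\Gamma)$, where $L$ is a positive integer, $\theta\in(0,1)$ is rational, and $\Gamma$ is an injective rational $n\times m$ matrix. To each triple attach a number $\epsilon_q\in(0,1]$. It will be specified in Step 3, in terms of $q$, $\kappa$ and $d$ only.

For a positive integer $k$, let $\Sigma_{q,k}$ be the set of $x\in\Sigma$ such that $\dist x{\R^n\setminus U}\ge2(1+\|\Gamma\|)/k$ and, whenever $|\xi|,|u|\le1/k$,
\begin{equation}\label{unif}
  |F(x+\xi)|\le L|\xi|,\qquad |F(x+\xi+\Gamma u)-F(x+\xi)-u|\le\theta|u|+\epsilon_q|\xi| .
\end{equation}
These sets are closed in $\Sigma$, and they cover it. Indeed, let $L_x,\theta_x,\Gamma_x$ be the data at $x$. Choose $q$ with $L>L_x$ and $\theta>\theta_x+L_x\|\Gamma-\Gamma_x\|$. Then \eqref{N1} and \eqref{N2} give \eqref{unif} for large $k$.

By Baire's theorem, some $\Sigma_{q,k}$ has an interior point relative to $\Sigma$. Take this point as the origin. For small $R>0$, the compact set $S=\Sigma\cap\ball0R$ lies in $\Sigma_{q,k}$. We may assume that $2R\le1/k$, and that $|\Gamma u|\le2R$ implies $|u|\le1/k$. By Lemma \ref{lem:nd}(4), we may also assume that there is a continuous map
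$$
  r:\ball0R\to M,\qquad |r(z)-z|\le2\kappa|F(z)| .
$$

\smallskip
{\em Step 2: a cone condition.}
Let $\pi$ be the orthogonal projection onto the orthogonal complement of the range of $\Gamma$, and identify this complement with $\R^d$. For $x\in S$ and $p\in M\cap\ball0R$, write $p-x=\xi+\Gamma u$ with $\xi=\pi(p-x)$. Since $F(p)=0$, the estimates \eqref{unif} give $(1-\theta)|u|\le(L+1)|\xi|$. Hence
\begin{equation}\label{cone}
  |p-x|\le C|\pi p-\pi x|,\qquad C=1+\frac{\|\Gamma\|(L+1)}{1-\theta}.
\end{equation}
If $d=0$, this shows that the origin is isolated in $M$, contrary to $0\in\Sigma$. So assume $d\ge1$.

Put $A=\pi(S)$ and $\rho=\dist\cdot A$. Note that $\rho(w)\le|w|$, since $0\in A$. By \eqref{cone}, exactly one point $\gamma(w)$ of $M\cap\ball0R$ lies over each $w\in A$, and $\gamma:A\to S$ is $C$-Lipschitz. For $0<R_1<R/C$, consider
$$
  N=\{p\in M\cap\ball0R:\ |\pi p|<R_1,\ \pi p\notin A\}.
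$$
By \eqref{cone} with $x=0$, its points satisfy $|p|<R$. So $N$ is open in $M\setminus\Sigma$, and is therefore a $d$-manifold. The map $\pi:N\to\{|w|<R_1\}\setminus A$ is proper, because $M\cap\ball0R$ is compact.

\smallskip
{\em Step 3: $\pi$ is a controlled equivalence at every Whitney scale.}
Let $\delta\in(0,1)$ correspond to $\eta_d$ in Theorem \ref{thm:alpha}(a). Put $c=1+L\|\Gamma\|$. Choose $\beta>0$, then an integer $J\ge1$, and then $\epsilon_q$, so that
\begin{equation}\label{choice}
  \frac{10\kappa\beta}{1-\theta}\cdot24\sqrt d\le\frac\delta4,\qquad (C+1)\big(L\theta^J+\epsilon_qJc^J\big)\le\beta .
\end{equation}
This is the choice announced in Step 1.

All points and increments constructed in the rest of this step have norm at most a constant times $|w|$. We fix $R_1$ so small that, for $|w|<R_1$, these points lie in $\ball0R$ and \eqref{unif} applies to them.

By Kirszbraun's theorem, applied to the component of $\gamma$ in the range of $\Gamma$, the map $\gamma$ extends to a $(C+1)$-Lipschitz map $a_0:\R^d\to\R^n$ with $\pi a_0=\id$. For $|w|<R_1$ define
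$$
  a_{i+1}(w)=a_i(w)-\Gamma F(a_i(w)),\quad 0\le i<J .
$$
These maps are continuous, and $\pi a_i=\id$. Fix $w$, write $\rho=\rho(w)$, and take $x\in S$ with $|\pi x-w|=\rho$. By \eqref{unif} and induction,
$$
  |a_i(w)-x|\le c^i(C+1)\rho,\qquad |F(a_{i+1}(w))|\le\theta|F(a_i(w))|+\epsilon_qc^i(C+1)\rho .
$$
So $a=a_J$ satisfies $|F(a(w))|\le\beta\rho$. Put $s=r\circ a$. Then $|\pi s(w)-w|\le2\kappa\beta\rho$.

Next let $p\in N$ with $\pi p=w$, and write $a(w)=p+\Gamma u$. By \eqref{cone}, $|p-x|\le C\rho$. Since $\epsilon_qC\le\beta$, the second estimate in \eqref{unif} gives
$$
  |F(p+t\Gamma u)-tu|\le\theta t|u|+\beta\rho,\quad\forall t\in[0,1].
$$
Taking $t=1$, one finds $|u|\le2\beta\rho/(1-\theta)$. Therefore $|F|\le5\beta\rho/(1-\theta)$ on the whole segment from $p$ to $a(w)$. The homotopy
$$
  K(p,t)=r\big((1-t)p+t\,a(\pi p)\big)
$$
joins $p$ to $s(\pi p)$ within $M$, and $|\pi K(p,t)-w|\le10\kappa\beta\rho/(1-\theta)$.

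Let $D=\{w\in\R^d:|w|\le R_1/4\}$, and let $\mathcal W$ be the set of Whitney cubes of $\R^d\setminus A$ that meet $D$. For $Q\in\mathcal W$ one has $\diam Q\le R_1/40$, so $5Q\subseteq\{|w|<R_1\}\setminus A$. By \eqref{whit} and \eqref{choice}, over $\overline{4Q}$ both $s$ and $K$ displace the projection by at most $\delta\ell(Q)/4$. In particular they take values in $N\cap\pi^{-1}(5Q)$. Thus the proper map $\pi:N\cap\pi^{-1}(5Q)\to5Q$ is a $\delta\ell(Q)$-equivalence over $\overline{4Q}$. By Theorem \ref{thm:alpha}(a), there is an $\eta_d$-chart over $Q$.

\smallskip
{\em Step 4: extension across the singular set.}
Let $G:O\to N$ be given by Lemma \ref{lem:glue}. Define $\bar G:D\to M$ as $G$ on $D\setminus A$ and as $\gamma$ on $D\cap A$. This map is injective, because $N\cap S=\varnothing$. It is continuous on $D\setminus A$. It is also continuous at each $w_0\in D\cap A$, since \eqref{cone} gives
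$$
  |\bar G(w)-\gamma(w_0)|\le C|\pi\bar G(w)-w_0|\le\tfrac32C|w-w_0| .
$$
As $D$ is compact, $\bar G$ is an embedding.

The set $M'=\{p\in M\cap\ball0R:|\pi p|<R_1/8\}$ is an open neighbourhood of $0$ in $M$. Let $p\in M'$. If $\pi p\in A$, then $p=\gamma(\pi p)$. Otherwise $p=G(w)$ for some $w\in O$, and $|w-\pi p|\le|w|/2$ yields $|w|<R_1/4$. So $\bar G^{-1}$ maps $M'$ homeomorphically onto an open subset of the interior of $D$. This contradicts $0\in\Sigma$.
\end{proof}

Chapman and Ferry \cite{CF} combined Theorems \ref{thm:alpha}(b) and \ref{thm:DH} to show that a fibration with compact manifold fibres is a bundle. Lytchak and Nagano \cite{LN} applied this result in metric geometry. The same scheme can be used locally here, because nondegeneracy is stable under small Lipschitz perturbations.

\begin{theorem}\label{thm:sub}
A map $F:U\to\R^m$ that is $\kappa$-nondegenerate on an open set $U\subseteq\R^n$ is a topological submersion.

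More generally, let $\Psi$ be a Lipschitz map from $U$ to the $m\times l$ matrices. Let $\Lambda\subseteq\R^l$ be an open set such that each $F-\Psi\mu$, $\mu\in\Lambda$, is nondegenerate on $U$ with some constant. Then the projection of
$$
  E=\{(z,\mu)\in U\times\Lambda:\ F(z)=\Psi(z)\mu\}
$$
to $\Lambda$ is a topological submersion with fibres of dimension $d=n-m$.
\end{theorem}

\begin{proof}
The first assertion is the case where $\Psi$ is the identity matrix, since $E$ is then the graph of $F$.

Fix $(x,\mu_0)\in E$. Replacing $F$ by $F-\Psi\mu_0$ and changing $\kappa$, assume that $\mu_0=0$. By Theorem \ref{thm:mfd}, we can shrink $U$ around $x$ so that $M_0=F^{-1}(0)$ is homeomorphic to $\R^d$. Take $R$ with $\ball x{3R}\subseteq U$. Let $\chi$ be a Lipschitz function equal to $1$ near $x$ and to $0$ outside $\ball xR$. Put
$$
  F_\mu=F-\chi\Psi\mu,\qquad M_\mu=F_\mu^{-1}(0),\qquad c=R/(16\kappa).
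$$
For $\mu$ in a small closed ball $D$ about $0$, the map $F_\mu$ is $2\kappa$-nondegenerate on $U$, and $|F_\mu-F|\le c$. So $M_\mu$ is a $d$-manifold. It coincides with $M_0$ outside $\ball xR$.

Fix a metric on the one-point compactification $U\cup\{\infty\}$, and put $M_\mu^+=M_\mu\cup\{\infty\}$. Near $\infty$ this space coincides with the sphere $M_0^+$, so it is a compact $d$-manifold. The set $\hat E=\{(z,\mu):\mu\in D,\ z\in M_\mu^+\}$ is compact, and it coincides with $E$ near $(x,0)$. It therefore suffices to check the hypothesis of Theorem \ref{thm:DH} for $\hat E\to D$.

Choose a compact polyhedron $P$ with
$$
  \{z\in\ball x{3R/2}:|F(z)|\le2c\}\subseteq P\subseteq\{z\in\ball x{2R}:|F(z)|\le3c\}.
$$
Lemma \ref{lem:nd}(4) gives continuous maps $r_\mu:P\to M_\mu$ with $|r_\mu(z)-z|\le4\kappa|F_\mu(z)|$. Define $b_{\mu\nu}:M_\nu^+\to M_\mu^+$ as $r_\mu$ in $\ball xR$ and as the identity elsewhere. This map is continuous, because $F_\mu=F_\nu$ on the boundary of the ball. It moves points by at most a constant times $|\mu-\nu|$.

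For $\nu$ near $\mu$, the formula
$$
  (p,t)\mapsto r_\mu\big((1-t)p+t\,b_{\mu\nu}b_{\nu\mu}(p)\big),\quad p\in M_\mu\cap\ball xR,
$$
extended by the constant homotopy, joins the identity of $M^+_\mu$ to $b_{\mu\nu}b_{\nu\mu}$. Indeed, the maps $F_\mu$ are equicontinuous on $\ball x{3R}$. So the segments involved lie in $P$, and the diameters of the tracks tend to $0$ uniformly as $\nu\to\mu$. The same holds with $\mu$ and $\nu$ exchanged. Hence $b_{\mu\nu}$ is a $\delta$-equivalence, with $\delta\to0$ as $\nu\to\mu$. Theorem \ref{thm:alpha}(b) now provides the required homeomorphisms.
\end{proof}

The global version needs no properness assumption.

\begin{theorem}\label{thm:bundle}
Let $F:\R^n\to\R^m$ be continuous and let $Y\subseteq\R^m$ be open. If $F$ is $\kappa$-nondegenerate on $U=F^{-1}(Y)$, then $F:U\to Y$ is a bundle whose fibres are $(n-m)$-manifolds.
\end{theorem}

\begin{proof}
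It is enough to assume $0\in Y$ and to trivialize $F$ over a ball $D=\ball0a$, where $\ball0{4a}\subseteq Y$ and $4a\kappa<1$.

Let $\psi,\chi:\R^n\to[0,1]$ be $1$-Lipschitz, with the support of $\chi$ contained in a bounded open set $\Omega$. For $|y|,|y'|<2a$, put
$$
  M(y,y')=\{z\in\R^n:\ F(z)=\psi(z)y+\chi(z)y'\}.
$$
These sets are closed in $\R^n$ and lie in $U$. By Lemma \ref{lem:nd}(3) and Theorem \ref{thm:sub}, they are the fibres of a topological submersion.

\smallskip
{\em Claim. There are homeomorphisms $T_y:M(y,0)\to M(y,y)$, $y\in D$, equal to the identity outside $\Omega$, such that $T_y(z)$ and $T_y^{-1}(z)$ are continuous in $(y,z)$.}

Fix a parameter $\mu_0=(y_0,y_0')$. Put $C=M(\mu_0)\cap\overline\Omega$ and $C_0=M(\mu_0)\cap\partial\Omega$. Off the support of $\chi$, the sets $M(y,y')$ do not depend on $y'$, and they form a topological submersion over the variable $y$ alone. So, by Theorem \ref{thm:Sie}, there is a product chart about $C_0$ that does not depend on $y'$. By the same theorem, there is a product chart $(v,\mu)\mapsto(\Theta_\mu(v),\mu)$ about $C$ that agrees with it for $\mu$ near $\mu_0$ and for $v$ in an open neighbourhood $V_0$ of $C_0$.

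Let $C_1$ be a compact neighbourhood of $C$ in the domain of $\Theta_{\mu_0}$. By compactness, two facts hold for $\mu$ near $\mu_0$. First, $M(\mu)\cap\overline\Omega\subseteq\Theta_\mu(C_1)$. Second, for $v\in C_1\setminus V_0$, the points $v$ and $\Theta_\mu(v)$ lie both in $\Omega$ or both outside $\overline\Omega$. Hence, for $(y,y')$ and $(y,y'')$ near $\mu_0$, the map $\Theta_{(y,y'')}\Theta_{(y,y')}^{-1}$ sends $M(y,y')\cap\overline\Omega$ onto $M(y,y'')\cap\overline\Omega$ and fixes the points of $\partial\Omega$. Extending it by the identity gives a {\em local transport} $M(y,y')\to M(y,y'')$. This map is jointly continuous, together with its inverse, and it is the identity when $y'=y''$.

By compactness, there are an integer $J$ and a finite open cover $D_1,\dots,D_k$ of $D$ with the following property: each set $\{(y,ty):y\in D_l,\ i/J\le t\le(i+1)/J\}$, $0\le i<J$, lies in one of these neighbourhoods of parameters. Let $(\beta_l)$ be a partition of unity subordinate to the cover, and put
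$$
  t_{i,l}(y)=\big(i+\beta_1(y)+\dots+\beta_l(y)\big)/J .
$$
Compose in order the local transports from $M(y,t_{i,l-1}(y)y)$ to $M(y,t_{i,l}(y)y)$, reading each as the identity where $\beta_l(y)=0$. The result is $T_y$, and the claim is proved.

\smallskip
For $j\ge0$ let
$$
  \chi_j(z)=\max\big\{0,1-\big||z|-j\big|\big\},\qquad \Omega_j=\big\{z:\ \big||z|-j\big|<3/2\big\}.
$$
For $i=0,1,2,3$, let $\psi_i$ be the sum of those $\chi_j$ for which the residue of $j$ modulo $3$ is less than $i$. These functions are $1$-Lipschitz, with $\psi_0=0$ and $\psi_3=1$.

Fix $i\le2$, and apply the claim to $(\psi_i,\chi_j,\Omega_j)$ for each $j\equiv i$ modulo $3$. These sets $\Omega_j$ are disjoint and form a locally finite family. So the resulting maps combine into homeomorphisms $\{F=\psi_iy\}\to\{F=\psi_{i+1}y\}$. Composing the three of them gives homeomorphisms $F^{-1}(0)\to F^{-1}(y)$, $y\in D$, which are jointly continuous together with their inverses.
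\end{proof}

\subsection{The normal form for q.d. extremum problems}

\begin{theorem}\label{thm:main}
Let $f:\R^n\to\R$ be continuous, nonconstant and bounded from below. Suppose that $f$ is Hadamard q.d. at each point outside $\Argmin f$ and satisfies \eqref{cond}. Then the following hold.

{\rm(i)} There are an $(n-1)$-manifold $M$ and a homeomorphism
$$
  \Phi:M\times(0,+\infty)\to\R^n\setminus\Argmin f\quad\text{with}\quad f(\Phi(p,t))=\inff+t .
$$

{\rm(ii)} If $\Argmin f$ is bounded, there is a homeomorphism $h:\R^n\setminus\Argmin f\to\R^n\setminus\{0\}$ such that
$$
  f(x)=\inff+|h(x)|,\quad\forall x\notin\Argmin f .
$$

{\rm(iii)} If $\Argmin f$ has an isolated point, then it is a singleton, and $h$ extends to a homeomorphism of $\R^n$.
\end{theorem}

\begin{proof}
(i) By Lemma \ref{lem:nd}(1), Theorem \ref{thm:bundle} applies to $F=f-\inff$ and $Y=(0,+\infty)$. A bundle over an interval is trivial.

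(ii) By \cite[Theorem 4.1]{Ude}, or by Lemma \ref{lem:nd}(4) applied to single points, $f$ has global weak sharp minimizers. As $\Argmin f$ is bounded, $f$ is coercive, so $M$ is compact. Choose $\inff<c_1<c_2$ and $0<r_1<r_2$ with
$$
  \{|x|>r_2\}\subseteq\{f>c_2\}\subseteq\{|x|>r_1\}\subseteq\{f>c_1\}.
$$
The composition of the first two inclusions is a homotopy equivalence. By (i), so is the composition of the last two. Hence the middle inclusion is one as well. Thus $M$ is a compact $(n-1)$-manifold homotopy equivalent to the unit sphere $\mathbb S^{n-1}$. By the topological Poincar\'e theorem \cite{New,Fre,MT}, there is a homeomorphism $\phi:M\to\mathbb S^{n-1}$. Put $h(\Phi(p,t))=t\phi(p)$.

(iii) Apply Lemma \ref{lem:nd}(4) to the segment between two minimizers. It yields a path joining them within $\Argmin f$. So an isolated minimizer $\bar x$ is the only one. Set $h(\bar x)=0$. The extension is continuous because $f$ is, and its inverse is continuous by weak sharpness.
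\end{proof}

\begin{remark}
Let $f$ be differentiable and bounded from below, with $|\nabla f|^2\ge c(f-\inff)$ for some $c>0$. If $f$ is not constant, Theorem \ref{thm:main} applies to $\sqrt{f-\inff}$. In particular, if the minimizer is unique, then $f=\inff+|h|^2$ for a homeomorphism $h$ of $\R^n$. For smooth $f$, it is shown in \cite{BCR} that $h$ can be taken to be a diffeomorphism. Here the gradient need not be continuous, or even locally bounded.
\end{remark}

The criterion in \cite{Ude} uses derivatives along rays only. For the local structure of level sets, this is not enough.

\begin{example}
On the half-plane $\{y<1\}$, let $f(x,y)=y$ for $y\le0$, and
$$
  f(x,y)=\min\Big\{y,\ -y+\frac{4|x-y^2|}{y}\Big\}\quad\text{for }y>0 .
$$
This function is continuous. It equals $y$ outside the horn $\{y>0,\ |x-y^2|\le y^2/2\}$, which every ray from the origin initially avoids. So $f$ is q.d. everywhere, and $\Dem f=\{(0,1)\}$ outside the horn, the origin included.

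At points of the horn with $x=y^2$, every element of $\Dem f$ has inner product $-1$ with $(2y,1)$. At its other points, every element has inner product at most $-1$ with $(-3\,{\rm sign}(x-y^2),-1)$. Hence $\dist0{\Dem f}\ge1/\sqrt{10}$ everywhere. Nevertheless, $f^{-1}(0)$ has four branches at the origin.
\end{example}

\subsection{Differentiable constraint maps}

For differentiable maps the preceding results give a characterization, with an exact constant.

\begin{corollary}\label{cor:diff}
Let $F:U\to\R^m$ be differentiable at every point of an open set $U\subseteq\R^n$, and let $\tau>0$. The following are equivalent:

{\rm(i)} $|DF(x)^\top e|\ge\tau$ for all $x\in U$ and all unit vectors $e\in\R^m$;

{\rm(ii)} $F+g$ is a topological submersion for every $g:U\to\R^m$ with Lipschitz constant less than $\tau$.

\noindent If these hold and $U=\R^n$, then there are a contractible $(n-m)$-manifold $M$ and a homeomorphism $\Phi:M\times\R^m\to\R^n$ with $F(\Phi(p,y))=y$.
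\end{corollary}

\begin{proof}
Assertion (i) implies (ii) by Lemma \ref{lem:nd}(2), (3) and Theorem \ref{thm:sub}. Conversely, suppose that $|DF(x)^\top e|<\lambda<\tau$ for a unit vector $e$, and put $g(z)=\lambda|z-x|e$. Then $\langle e,F+g\rangle$ has a local minimum at $x$. So $F+g$ is not an open map, and (ii) fails. The last assertion follows from Theorem \ref{thm:bundle}; the fibre $M$ is contractible because $M\times\R^m$ is.
\end{proof}

\begin{remark}
Condition (i) is the usual derivative criterion for metric regularity (see \cite{Iof}), which yields an error bound for the constraint $F(x)=0$. By Corollary \ref{cor:diff}, it also makes the feasible region a manifold. If some of the equations are replaced by inequalities, the region is a manifold with boundary, as one sees in a submersion chart. Example \ref{ex:buc} shows that surjectivity of $DF(x)$ at each point would not suffice.

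The proofs of this section use finite dimensionality throughout. No claim is made for general Banach spaces, which are the setting of \cite{Ude}, nor about Lipschitz regularity of the homeomorphisms obtained.
\end{remark}

\end{document}
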